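# Invariance and Body-Order Need Not Compose Additively: Minimax Rates from the Orbit Polymatroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li showed that, for isotropic Sobolev regression on $\mathrm{SO}(3)^n$, global invariance and low body-order lower the effective dimension by amounts that add. We ask whether this law comes from the two priors or from the way smoothness is measured. Under mixed smoothness, the smoothness of tensor-product kernels, it fails. The effective dimension is $3$ with no prior, still $3$ with body-order $K$, $3-3/n$ with invariance, and $3-3/K$ with both. Invariance also removes every logarithm from the rate. We obtain this from a formula for the minimax exponent that covers every compact Lie group acting diagonally on a product of closed manifolds, every family of allowed interactions, and every norm built from finitely many mixed derivatives. The logarithmic factor is exact for all bounded classes, and at every smoothness on $\mathrm{SO}(3)^n$. The main tool is a two-sided Weyl law for invariant functions with a separate frequency cutoff for each body, governed by the polymatroid of orbit dimensions. For identical bodies the interaction between the priors has a closed form. It is never positive under isotropic smoothness, and it is strictly positive under mixed smoothness for every continuous symmetry.

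## 1 Introduction

An energy of $n$ rigid bodies is usually unchanged when all bodies rotate together, and it is often modeled as a sum of terms involving at most $K$ bodies. Li and Li [11] measured the statistical value of these two priors on $\mathrm{SO}(3)^n$. In a rate $N^{-2s/(2s+D_{\rm eff})}$, invariance subtracts $3$ from $D_{\rm eff}$, body-order subtracts $3(n-K)$, and neither gain depends on the other.

Their targets have $s$ derivatives in total, shared among the bodies. A product of one-body kernels encodes a different assumption, namely $s$ derivatives in each body simultaneously. This *mixed* smoothness is the standard setting of smoothing-spline ANOVA [12]. It is not preserved by passing to relative coordinates. For example, $\varphi(g_1^{-1}g_2)$ has mixed smoothness $s$ exactly when $\varphi$ has smoothness $2s$. This leads to our question: *Is additivity a property of invariance and body-order themselves, and if it is not, what determines their interaction?*

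Table 1 gives the answer in the simplest case. Under mixed smoothness, body-order alone does not improve the exponent, and invariance alone improves it by an amount that vanishes as $n$ grows. Together, at $K=2$, they halve the effective dimension.

**Table 1: The four classes on $\mathrm{SO}(3)^n$, $2\le K\le n$.** The rates in the last column are sharp up to constants for every $s>0$.

| Class | Prior | $D_{\rm eff}$, isotropic [11] | $D_{\rm eff}$, mixed | Minimax rate, mixed |
|---|---|---|---|---|
| $\mathcal F_0$ | none | $3n$ | $3$ | $((\log N)^{n-1}/N)^{2s/(2s+3)}$ |
| $\mathcal F_{\rm inv}$ | invariance | $3(n-1)$ | $3-3/n$ | $N^{-2s/(2s+3-3/n)}$ |
| $\mathcal F_K$ | body-order | $3K$ | $3$ | $((\log N)^{K-1}/N)^{2s/(2s+3)}$ |
| $\mathcal F_{K,\rm inv}$ | both | $3(K-1)$ | $3-3/K$ | $N^{-2s/(2s+3-3/K)}$ |

The paper makes four contributions.

- **Minimax rates for general actions and smoothness.** Finitely many linear programs give the exponent in every case. They also give the exact power of the logarithm, except in an explicit low-smoothness regime (Theorem 1).
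- **A multiscale Weyl law.** We count invariant eigenfunctions up to constants, uniformly over $n$ independent frequency cutoffs. The action need not be free or transitive (Theorem 2).
- **The composition law.** For identical bodies we compute the interaction between the priors and determine when it vanishes (Corollary 3).
- **A densest-subset formula.** Under mixed smoothness with unequal bodies, the densest allowed subsets set the exponent, and their longest chain sets the logarithm (Corollary 4).

## 2 Related Work

**Statistical gains from invariance.** Tahmasebi and Jegelka [17] express kernel regression rates on a manifold through the dimension of the quotient. Siegel et al. [16] give approximation rates for equivariant architectures. Li and Li [11], the closest work, add body-order on $\mathrm{SO}(3)^n$. All three use isotropic smoothness, for which one frequency cutoff suffices. Mixed smoothness requires a count of invariant modes whose frequencies in different bodies are arbitrarily far apart.

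**Mixed smoothness.** Without symmetry, the relevant mode counts are the classical ones for hyperbolic crosses [7]. Lin [12] found the minimax rate for tensor-product ANOVA on a cube. The rows $\mathcal F_0$ and $\mathcal F_K$ of Table 1 are the analogues of his result, and we claim no novelty for them.

**Symmetric many-body approximation.** Permutation symmetry is studied in [1], and under mixed smoothness in [14]. That group is finite, whereas the effects found here come from orbits of positive dimension. Barthelemy et al. [2] compute the dimensions of equivariant blocks for $\mathrm{SO}(3)$ and $\mathrm{SU}(2)$. Our count is only up to constants, but it holds for every action and uses no tensor-product multiplicities.

**Weyl laws.** The equivariant Weyl law with one cutoff is due to Donnelly [6] and Brüning and Heintze [4], and we use it as an input. Küster and Ramacher [9] allow slowly growing families of representations. Weyl laws for tensor products of operators, without symmetry, appear in [8, 15]. We know of no earlier equivariant count for general actions that is uniform in several cutoffs. The Lovász extension [13], chains of stabilizers, and the least-squares argument of [5] are standard tools that we borrow.

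## 3 Theory

### 3.1 Setup

**Observation model.** A compact Lie group $G$ acts smoothly by isometries on closed connected Riemannian manifolds $M_1,\dots,M_n$ of dimensions $m_i\ge1$. It acts diagonally on each $M_S=\prod_{i\in S}M_i$. Let $M=M_{[n]}$, with normalized volume $\mu$. We observe $N$ independent pairs
$$Y_j=f(X_j)+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,\sigma^2),\quad\sigma>0.$$
The noise is independent of $X_j$, whose density with respect to $\mu$ lies in $[\beta,1/\beta]$ for some $\beta>0$. Write $\|\cdot\|$ for the $L^2(\mu)$ norm and
$$\mathcal R_N(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$
Constants may depend on all fixed parameters of the model, including $n$.

**Smoothness profiles.** Let $\Delta_i\ge0$ be the Laplacian of $M_i$. A *profile* is a finite set $A\subset[0,\infty)^n$ such that each coordinate is positive for some element of $A$. Put
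$$\|f\|_A^2=\sum_{\alpha\in A}\Big\|\prod_i(1+\Delta_i)^{\alpha_i/2}f\Big\|^2,\qquad h(x)=\max_{\alpha\in A}\alpha\cdot x .$$
The *isotropic* profile $\{se_1,\dots,se_n\}$ gives a norm equivalent to that of [11]. The *mixed* profile is $\{(s,\dots,s)\}$.

**Function classes.** Let $\mathcal K$ be a family of subsets of $[n]$ that is closed under taking subsets, and fix $R>0$. The class $\mathcal F$ consists of the $G$-invariant functions $f(y)=\sum_{S\in\mathcal K}f_S(y_S)$ with $\|f\|_A\le R$. Taking $\mathcal K=\{S:|S|\le K\}$ gives $\mathcal F_{K,\rm inv}$, or $\mathcal F_K$ if $G$ is replaced by the trivial group. At $K=n$ these are $\mathcal F_{\rm inv}$ and $\mathcal F_0$.

**Modes.** The $\Delta_i$ commute with each other and with $G$. Fix a real orthonormal basis of the invariant functions consisting of joint eigenfunctions, $\Delta_i\phi=\lambda_i(\phi)\phi$, and call its elements *modes*. The *log-frequency* $\xi(\phi)$ has coordinates $\frac12\log(1+\lambda_i(\phi))$. The class $\mathcal F$ is the $\|\cdot\|_A$-ball in the closed span of the modes with $\operatorname{supp}\xi(\phi)\in\mathcal K$. For invariant $f=\sum f_\phi\phi$,
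$$\sum_\phi e^{2h(\xi(\phi))}f_\phi^2\;\le\;\|f\|_A^2\;\le\;|A|\sum_\phi e^{2h(\xi(\phi))}f_\phi^2 .\tag{1}$$

**The orbit polymatroid.** For $p\in M$, let $r_p(S)$ be the dimension of the orbit of $p_S$ in $M_S$, and let $q_p(S)=\sum_{i\in S}m_i-r_p(S)$ be its codimension. For almost every $p$ these functions take the same values, denoted by $r$ and $q$. Thus $q(S)=\dim(M_S/G)$. The function $r$ is nondecreasing and submodular, that is, a polymatroid rank function (Appendix A).

The *Lovász extension* of a set function $u$ with $u(\emptyset)=0$ is
$$\hat u(x)=\int_0^\infty u(\{i:x_i>t\})\,dt,\qquad x\in[0,\infty)^n .$$
If $x_1\ge\dots\ge x_n$, this equals $\sum_i\big(u([i])-u([i-1])\big)x_i$, and likewise for other orderings.

**Three indices.** Let $P=\{x\ge0:\operatorname{supp}x\in\mathcal K,\ h(x)\le1\}$, and define
$$\rho=\max_{x\in P}\hat q(x),\qquad \rho_*=\max_{p\in M}\max_{x\in P}\hat q_p(x).$$
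Only finitely many different functions $q_p$ occur. We assume $\rho>0$. Otherwise $G$ is transitive on every $M_S$ with $S\in\mathcal K$, and $\mathcal F$ contains only constants.

A *flag* is a tuple $\tau=(i_1,\dots,i_k)$ of distinct bodies whose underlying set is in $\mathcal K$. Put $S_j=\{i_1,\dots,i_j\}$ and $\delta_j=q(S_j)-q(S_{j-1})$, and let
$$C_\tau=\{x:\ x_{i_1}\ge\dots\ge x_{i_k}\ge0,\ \ x_i=0\text{ for }i\notin S_k\},\qquad \Lambda_\tau x=(\delta_jx_{i_j})_{j\le k}.$$
The third index $b$ is the largest dimension of a nonempty polytope
$$F_\tau=\Lambda_\tau\{x\in C_\tau\cap P:\ \hat q(x)=\rho\}.$$
It is the dimension of the set of maximizers after discarding coordinates on which $\hat q$ does not depend.

**Estimator.** Let $V(t)$ be the set of modes with $\operatorname{supp}\xi(\phi)\in\mathcal K$ and $h(\xi(\phi))\le t$. We use least squares on their span. If the empirical Gram matrix has an eigenvalue at most $\beta/2$, we return $0$ instead.

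### 3.2 Minimax rates

**Theorem 1 (Minimax rates).** *The following hold for all sufficiently large $N$.*

*(i) If $\rho_*<2+\rho$, then*
$$\mathcal R_N(\mathcal F)\asymp\Big(\frac{(\log N)^b}{N}\Big)^{2/(2+\rho)} .$$

*(ii) If $\rho_*\ge2+\rho$, then*
$$N^{-2/\rho_*}\lesssim\mathcal R_N(\mathcal F)\lesssim\Big(\frac{(\log N)^{n+2}}{N}\Big)^{2/\rho_*}.$$

*Case (i) applies whenever $\mathcal F$ is bounded in $L^\infty$. It also applies, for every profile, whenever $r_p$ does not depend on $p$.*

The last condition covers $\mathrm{SO}(3)^n$ and all classes without symmetry. In case (ii), the hardest targets concentrate near an orbit of lower dimension, where no sample falls.

The theorem rests on the following count. Let $B(x)$ be the set of modes with $\xi(\phi)\le x$ in every coordinate.

**Theorem 2 (Multiscale Weyl law).** *Uniformly over $x\in[0,\infty)^n$,*
$$|B(x)|\asymp e^{\hat q(x)},\qquad \sup_{y\in M}\sum_{\phi\in B(x)}\phi(y)^2\lesssim\max_{p\in M}e^{\hat q_p(x)} .$$

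In terms of frequency cutoffs $L_1\ge\dots\ge L_n\ge1$, the number of invariant modes is of order
$$\prod_i L_i^{\,m_i-r([i])+r([i-1])}.$$
The group removes as many dimensions as it can from the body of highest frequency. Its stabilizer then does the same to the next body, and so on.

**Proof sketch.** The invariant heat kernel at $y$ is controlled by the Haar measure of the group elements that move each $y_i$ by at most $1/L_i$ (Appendix B). A box in the Lie algebra bounds this measure from below. For the upper bound on the count, singular orbits rule out a uniform pointwise estimate of the right size. We instead cover the orbit space one body at a time, choosing each center to be fixed by the subgroup used for the later bodies (Appendix C). This gives Theorem 2 (Appendix D). Summing over boxes gives $|V(t)|\asymp t^be^{\rho t}$ (Appendix E), and the risk bounds follow (Appendices F and G).

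### 3.3 The composition law

Suppose all bodies are copies of one $m$-dimensional $G$-manifold, and $A$ is invariant under permutations of the coordinates. Put
$$r_k=r([k]),\qquad s_k=h(\mathbf 1_{[k]}),\qquad s=s_1 .$$
So $s_k$ is the total number of derivatives available to $k$ bodies. It equals $s$ for the isotropic profile and $ks$ for the mixed one.

Define $D_{\rm eff}=s\rho$, so that the exponent in Theorem 1(i) is $2s/(2s+D_{\rm eff})$. The *interaction* is the reduction in $D_{\rm eff}$ from both priors minus the sum of their separate reductions:
$$I=D_{\rm eff}(\mathcal F_{\rm inv})+D_{\rm eff}(\mathcal F_K)-D_{\rm eff}(\mathcal F_0)-D_{\rm eff}(\mathcal F_{K,\rm inv}).$$

**Corollary 3 (Composition law).** *For $2\le K\le n$,*
$$D_{\rm eff}(\mathcal F_K)=\frac{s\,Km}{s_K},\qquad D_{\rm eff}(\mathcal F_{K,\rm inv})=\frac{s\,(Km-r_K)}{s_K},\qquad I=s\Big(\frac{r_K}{s_K}-\frac{r_n}{s_n}\Big).\tag{2}$$
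*If $r_1>0$, then $b=0$ for both invariant classes. For $K<n$:*

*(a) Under mixed smoothness, $I>0$ whenever $r_1>0$.*

*(b) Under isotropic smoothness, $I=r_K-r_n\le0$.*

*(c) On $\mathrm{SO}(3)^n$, $I\ge0$ for every symmetric profile. Equality holds if and only if some $\alpha\in A$ of largest total order $\sum_i\alpha_i$ has at most $K$ nonzero entries.*

The additive law of [11] therefore combines two facts. One body already exhausts the group, so $r_K=r_n$. The isotropic norm grants no further derivatives to further bodies, so $s_K=s_n$.

### 3.4 Unequal bodies

We return to arbitrary $M_i$ and $\mathcal K$.

**Corollary 4 (Densest subsets).** *Let $A=\{\alpha\}$. Then*
$$\rho=\max_{\emptyset\ne S\in\mathcal K}\frac{\dim(M_S/G)}{\sum_{i\in S}\alpha_i},$$
*and $b+1$ is the largest number of sets in a strictly increasing chain of maximizers.*

For identical bodies with equal $\alpha_i$ and no symmetry, every nonempty $S\in\mathcal K$ is a maximizer. Body-order $K$ then gives $b=K-1$, the logarithm of [12]. A continuous symmetry breaks these ties. Together with Theorem 1 and Corollary 3, this proves Table 1.

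## 4 Worked Examples

### 4.1 Clebsch–Gordan counting agrees with the Weyl law

On $\mathrm{SO}(3)^2$, invariant modes occur only in the blocks $(\ell,\ell)$, with multiplicity $(2\ell+1)^2$. Their mixed norm is of order $(1+\ell)^{2s}$. Hence $|V(t)|\asymp e^{3t/(2s)}$ and $D_{\rm eff}=3/2$.

On $\mathrm{SO}(3)^3$, the block $(\ell_1,\ell_2,\ell_3)$ contains $\prod_i(2\ell_i+1)$ invariant modes if the triangle inequalities hold, and none otherwise. Under cutoffs $L_1\ge L_2\ge L_3\ge1$, there are of order $L_2L_3^2$ admissible blocks, typically with of order $L_2^2L_3$ modes each. The total is $L_2^3L_3^3$, matching the increments $(0,3,3)$ of $q$.

### 4.2 On spheres the interaction takes both signs

For $\mathrm{SO}(d)$ acting on $S^{d-1}$, we have $r_k=\sum_{j\le k}(d-j)_+$. Isotropic smoothness on $(S^3)^n$ with $K=2<n$ gives $I=5-6=-1$, so the priors are partly redundant.

Mixed smoothness on $(S^2)^n$ gives $D_{\rm eff}(\mathcal F_{K,\rm inv})=2-3/K$ and $I=3/K-3/n$. The smallest orbits are those of collinear vectors, so $\rho_*=2(K-1)/(Ks)$. Case (i) holds exactly when $s>1/(2K)$. Invariant pair interactions between unit vectors thus have rate $N^{-4s/(4s+1)}$ for $s>1/4$, and $N^{-2s+o(1)}$ for $s\le1/4$.

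### 4.3 The top body-order need not govern the rate

Take invariant functions on $\mathrm{SO}(3)^3$ with mixed orders $\alpha_1\le\alpha_2\le\alpha_3$. Corollary 4 gives
$$\rho=\max\Big\{\frac3{\alpha_1+\alpha_2},\ \frac6{\alpha_1+\alpha_2+\alpha_3}\Big\}.$$
Allowing the three-body term worsens the exponent only if $\alpha_3<\alpha_1+\alpha_2$. At equality it raises $b$ from $0$ to $1$. If $\alpha_3>\alpha_1+\alpha_2$, it leaves the rate unchanged.

### 4.4 Gauge symmetry can bring logarithms back

Place a phase in $\mathrm U(1)$ on each edge of a graph, and let one copy of $\mathrm U(1)$ per vertex act by gauge transformations. Then $r_p(S)$ is the rank of the oriented incidence matrix of $S$ for every $p$, so $q(S)$ is the cycle rank of $S$.

Under mixed smoothness $s$, the quantity $s\rho$ is the largest cycle rank per edge among sets of at most $K$ edges. On a large square grid it is $1/4$ for $K=4,5,6$, and $2/7$ for $K=7$. On $k$ disjoint squares with $K=4k$, it is $1/4$ and $b=k-1$.

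## 5 Discussion and Conclusion

**Main takeaway.** The interaction between invariance and body-order compares two growth rates in the number of bodies: that of the orbit dimension and that of the available smoothness. By (2), the priors compose additively exactly when $r_K/s_K=r_n/s_n$.

**Broader significance.** Under mixed smoothness, testing each prior alone understates its value, since at large $n$ almost all of the gain in the exponent requires both. The count also describes kernels. A product of one-body Sobolev kernels, averaged over $G$ and restricted to $\mathcal K$, has eigenvalues $e^{-2\alpha\cdot\xi(\phi)}$. By Proposition 8, its $j$-th eigenvalue is of order $((\log j)^b/j)^{2/\rho}$.

**Limitations.** Our constants are neither sharp nor uniform in $n$. The logarithmic factor in Theorem 1(ii) is not determined. The estimator knows $G$, $\mathcal K$, $A$ and $\beta$, and both smoothness and loss are measured in $L^2$.

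**Conclusion.** Orbit dimensions and the smoothness profile determine the minimax exponent for every diagonal action of a compact Lie group. On $\mathrm{SO}(3)^n$ with a symmetric profile, the additive gain found in [11] is the least that the two priors can deliver together.

## A Notation and Background

We use five published results. In the first three, $X$ is a closed connected Riemannian manifold and $H$ is a compact Lie group acting on it smoothly by isometries.

- **(F1) Principal orbits** [3, Ch. IV]. There is a closed subgroup $H'\subseteq H$, the principal stabilizer, such that every stabilizer contains a conjugate of $H'$ and almost every point has stabilizer conjugate to $H'$. In particular, every orbit contains a point fixed by $H'$. Write $\dim(X/H)=\dim X-\dim H+\dim H'$.
- **(F2) Equivariant Weyl bound** [4, 6]. For $0<t\le1$, the trace of $e^{-t\Delta}$ on $H$-invariant functions is $O(t^{-\dim(X/H)/2})$.
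- **(F3) Heat kernel bounds** [10]. For $0<t\le1$, the heat kernel at two points at distance $d$ lies between $ct^{-\dim X/2}e^{-Cd^2/t}$ and $Ct^{-\dim X/2}e^{-cd^2/t}$.
- **(F4) Matrix Chernoff** [18, Thm. 1.1]. Let $\Gamma$ be a sum of independent positive semidefinite $J\times J$ matrices of norm at most $L$, with $\mathbb E\Gamma\succeq\beta\,\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(\Gamma)\le\beta/2)\le Je^{-\beta/(8L)}$.
- **(F5) Assouad** [19, Thm. 2.12]. Suppose laws indexed by $\{0,1\}^J$ have Kullback–Leibler divergence at most $L$ between neighbors. Then every estimator of the index has worst-case expected Hamming error at least $Je^{-L}/4$.

**Increments of $q$.** Let $\mathfrak g$ be the Lie algebra of $G$. The transpose of the infinitesimal action $\mathfrak g\to T_{p_i}M_i$ has an image $W_i\subseteq\mathfrak g^*$ of dimension at most $m_i$, and $r_p(S)=\dim\sum_{i\in S}W_i$. So for $i\notin S$, the increment $r_p(S\cup\{i\})-r_p(S)$ lies in $[0,m_i]$ and is nonincreasing in $S$. By (F1) on each $M_S$, almost every $p$ gives the same function $r$. Therefore
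$$q(S\cup\{i\})-q(S)\ \text{ is a nonnegative integer, nondecreasing in }S\not\ni i.\tag{3}$$

**Boxes.** Let $d_i$ be the distance on $M_i$ divided by the diameter, so $d_i\le1$. For $x\ge0$, define the invariant metric
$$d_x(y,y')=\max_i e^{x_i}d_i(y_i,y_i').$$
Write $\mathbf m=(m_1,\dots,m_n)$, so that $\hat q_p(x)=\mathbf m\cdot x-\hat r_p(x)$. For fixed $\theta>0$, the closed $d_x$-ball $E_x(p,\theta)$ has measure $\asymp e^{-\mathbf m\cdot x}$, uniformly in $p$ and $x$. For a scalar $k$, the expressions $x+k$ and $(x-k)_+$ are taken coordinatewise.

## B Return Mass and the Invariant Heat Kernel

Let $\gamma$ be the Haar probability measure on $G$. Define
$$v_x(y)=\gamma\{g:d_x(y,gy)\le1\},\qquad u_{p,\theta}(y)=\gamma\{g:gy\in E_x(p,\theta)\}.$$
We call $v_x$ the *return mass*. Both functions are invariant in $y$, and
$$\int u_{p,\theta}\,d\mu\asymp e^{-\mathbf m\cdot x},\qquad u_{p,1/2}\le v_x,\qquad u_{p,2}(y)\ge\max\{v_x(y),v_x(p)\}\ \text{ for }y\in G\cdot E_x(p,1).\tag{4}$$
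The first statement is Fubini's theorem. The function $u_{p,1/2}$ vanishes outside $G\cdot E_x(p,\frac12)$. So for the other two statements we may move $y$ along its orbit into $E_x(p,\frac12)$ or $E_x(p,1)$, respectively, and apply the triangle inequality.

**Lemma 5 (Return mass).**

*(i) $v_x(p)\gtrsim e^{-\hat r_p(x)}$, uniformly in $p$ and $x$.*

*(ii) Each $p$ has a neighborhood $U_p$ and a constant $C_p$ such that $v_x(y)\le C_pe^{-\hat r_p(x)}$ for all $y\in U_p$ and all $x$.*

*Proof.* Both claims are trivial for finite $G$. There are finitely many orderings, so assume $x_1\ge\dots\ge x_n$. Put $n_i=r_p([i])-r_p([i-1])$, so that $\hat r_p(x)=\sum_i n_ix_i$.

(i) Fix an inner product on $\mathfrak g$. Let $\mathfrak g_i$ be the Lie algebra of the stabilizer of $(p_1,\dots,p_i)$, with $\mathfrak g_0=\mathfrak g$. The orthogonal complement $\mathfrak e_i$ of $\mathfrak g_i$ in $\mathfrak g_{i-1}$ has dimension $n_i$. Consider the elements
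$$Z=Z_1+\dots+Z_n+Z',\qquad Z_i\in\mathfrak e_i,\ \ |Z_i|\le\epsilon e^{-x_i},\qquad Z'\in\mathfrak g_n,\ \ |Z'|\le\epsilon .$$
Only $Z_1,\dots,Z_i$ contribute to the vector field of $Z$ at $p_i$. The curve $t\mapsto\exp(tZ)p_i$ has constant speed, which is therefore at most $C\sum_{j\le i}|Z_j|\le Cn\epsilon e^{-x_i}$.

Fix $\epsilon$ small, independently of $p$ and $x$. Then $d_x(p,\exp(Z)p)\le1$, and $\exp$ is injective on these $Z$ with Jacobian bounded below. The set of these $Z$ has volume $\gtrsim e^{-\sum n_ix_i}$.

(ii) Embed each $M_i$ smoothly in a Euclidean space, and fix $g_0\in G$. The map $g\mapsto(gp_1,\dots,gp_i)$ has rank $r_p([i])$ everywhere. Going through $i=1,\dots,n$, we can thus select $n_i$ Euclidean coordinates of $gp_i$ so that all selected functions of $g$ have independent differentials at $g_0$. Complete them to a chart at $g_0$ with further functions of $g$. Let $\Psi_y$ be the same map with $y$ in place of $p$.

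Apply the inverse function theorem to $(y,g)\mapsto(y,\Psi_y(g))$. It gives neighborhoods $U\ni p$ and $W\ni g_0$ such that, uniformly over $y\in U$, the map $\Psi_y$ is injective and bounded on $W$ with Jacobian bounded below.

If $g$ and $g'$ both move $y$ by at most $1$ in $d_x$, then the selected coordinates of $gy_i$ and $g'y_i$ differ by $O(e^{-x_i})$. Hence $\Psi_y$ maps $\{g\in W:d_x(y,gy)\le1\}$ into a box of volume $O(e^{-\sum n_ix_i})$. Cover $G$ by finitely many sets $W$ and intersect the corresponding sets $U$. □

The diagonal of the invariant heat kernel, at time $e^{-2x_i}$ in body $i$, is
$$\Theta_x(y)=\sum_\phi\exp\Big(-\sum_ie^{-2x_i}\lambda_i(\phi)\Big)\phi(y)^2,$$
where the sum runs over all modes.

**Lemma 6 (Heat kernel comparison).** *Uniformly in $x$ and $y$,*
$$e^{\mathbf m\cdot x}v_x(y)\;\lesssim\;\Theta_x(y)\;\lesssim\;e^{\mathbf m\cdot x}\sum_{k\ge0}\exp(-ce^{2k})\,v_{(x-k)_+}(y).$$

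*Proof.* The projection onto invariant functions is averaging over $G$. So $\Theta_x(y)$ is the average over $g$ of the product of the $n$ heat kernels at $(y_i,gy_i)$. By (F3), this product lies between constant multiples of $e^{\mathbf m\cdot x}e^{-Cd_x(y,gy)^2}$ and $e^{\mathbf m\cdot x}e^{-cd_x(y,gy)^2}$.

For the lower bound, restrict to $d_x(y,gy)\le1$. For the upper bound, split $G$ according to the least integer $k\ge0$ with $d_x(y,gy)\le e^k$. Since $d_i\le1$, that inequality implies $d_{(x-k)_+}(y,gy)\le1$. □

## C Covering the Orbit Space

Lemma 5(ii) deteriorates near singular orbits. The next lemma shows that the generic bound still holds on average.

**Lemma 7 (Covering).** *For every $x\ge0$, the manifold $M$ is covered by $O(e^{\hat q(x)})$ sets of the form $G\cdot E_x(p,1)$. Consequently $\int v_x\,d\mu\lesssim e^{-\hat r(x)}$.*

*Proof.* **Step 1: One body.** Let $n=1$. Choose a maximal family of $J$ points whose orbits are at mutual $d_x$-distance greater than $1$. The sets $G\cdot E_x(p,1)$ cover $M$, and the sets $G\cdot E_x(p,\frac12)$ are disjoint. By (4), the sum of the functions $u_{p,1/2}$ over the family is at most $v_x$. Integrating, and using Lemma 6 and (F2),
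$$J\lesssim e^{m_1x_1}\int v_x\,d\mu\lesssim\int\Theta_x\,d\mu\lesssim e^{x_1\dim(M/G)} .$$

**Step 2: A chain of stabilizers.** For general $n$, assume $x_1\ge\dots\ge x_n$. Put $H_0=G$, and let $H_i\subseteq H_{i-1}$ be a principal stabilizer for the action of $H_{i-1}$ on $M_i$. These groups depend on the ordering but not otherwise on $x$.

By (F1), Fubini's theorem and induction, the stabilizer of almost every $(y_1,\dots,y_i)$ is conjugate to $H_i$. Hence $r([i])=\dim G-\dim H_i$, and
$$\dim(M_i/H_{i-1})=q([i])-q([i-1]).$$
Apply Step 1 to $H_{i-1}$ acting on $M_i$. It gives a set $\Sigma_i\subset M_i$ of $O\big(e^{(q([i])-q([i-1]))x_i}\big)$ points such that every $H_{i-1}$-orbit passes within $d_i$-distance $e^{-x_i}$ of $\Sigma_i$. This property survives moving a point of $\Sigma_i$ along its own orbit. By (F1) we may therefore assume that **$H_i$ fixes every point of $\Sigma_i$**.

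**Step 3: Aligning the bodies in turn.** Let $y\in M$. Apply an element of $H_0$ that brings the first coordinate within $e^{-x_1}$ of some $p_1\in\Sigma_1$. Then apply an element of $H_1$ that brings the second within $e^{-x_2}$ of some $p_2\in\Sigma_2$, and continue.

Every element applied after stage $i$ lies in $H_i$. It is an isometry fixing $p_i$, so it preserves the distance from the $i$-th coordinate to $p_i$. At the end we have $y\in G\cdot E_x(p,1)$ with $p\in\prod_i\Sigma_i$. This product has $O(e^{\hat q(x)})$ points.

**Step 4: Integration.** By (4), the integral of $v_x$ over each covering set is at most $\int u_{p,2}\,d\mu\lesssim e^{-\mathbf m\cdot x}$. Summing gives $\int v_x\,d\mu\lesssim e^{\hat q(x)-\mathbf m\cdot x}=e^{-\hat r(x)}$. □

## D Proof of the Multiscale Weyl Law

**Step 1: Heat estimates.** We have $\hat r_p((x-k)_+)\ge\hat r_p(x)-k\dim G$, and the same holds for $r$. The factor $e^{k\dim G}$ is summable against the weights in Lemma 6. Therefore
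$$\int\Theta_x\,d\mu\asymp e^{\hat q(x)},\qquad \sup_y\Theta_x(y)\lesssim\max_pe^{\hat q_p(x)}.\tag{5}$$
For the integral, the upper bound uses Lemma 7 and the lower bound uses Lemma 5(i) at almost every point. The supremum bound uses Lemma 5(ii) and a finite cover of $M$ by sets $U_p$.

**Step 2: Upper bounds.** A mode in $B(x)$ has $e^{-2x_i}\lambda_i\le1$ for all $i$. Thus $\sum_{\phi\in B(x)}\phi^2\le e^n\Theta_x$, and (5) gives both upper bounds of Theorem 2.

**Step 3: Lower bound.** A mode outside $B(x+k)$ has $e^{-2x_i}\lambda_i>e^{2k}-1$ for some $i$. Hence for every integer $k_0\ge1$,
$$\int\Theta_x\,d\mu\le|B(x+k_0)|+\sum_{k\ge k_0}\exp(1-e^{2k})\,|B(x+k+1)|.$$
By Step 2, $|B(x+k+1)|\lesssim e^{\hat q(x)+(k+1)q([n])}$. For a large fixed $k_0$, the sum is therefore at most half the lower bound in (5). This gives $|B(x+k_0)|\gtrsim e^{\hat q(x)}$.

Choose $k_0$ so that this holds on every subproduct $M_S$. Given $x$, apply it with $S=\{i:x_i\ge k_0\}$ and the vector $(x_i-k_0)_{i\in S}$. The resulting functions on $M_S$ lie in the span of $B(x)$. If $S$ is empty, use the constant function. In either case,
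$$|B(x)|\gtrsim e^{\hat q((x-k_0)_+)}\ge e^{\hat q(x)-k_0q([n])}.$$
This completes the proof of Theorem 2. □

## E Mode Count for a Profile

**Proposition 8 (Mode count).** *For $t\ge1$,*
$$|V(t)|\asymp t^be^{\rho t},\qquad \kappa(t):=\sup_y\sum_{\phi\in V(t)}\phi(y)^2\lesssim t^ne^{\rho_*t}.$$

*Proof.* For $\phi\in V(t)$, round its log-frequency up to $z=\lceil\xi(\phi)\rceil$. Then $z\in t'P$, where $t'=t+h(\mathbf 1)$, and $z\in C_\tau$ for some flag $\tau$. Since $P$ is bounded, there are $O(t^n)$ possible $z$. Theorem 2, applied to each $B(z)$, gives the bound on $\kappa$.

For a flag $\tau$ of length $k$, let $Q_\tau=\Lambda_\tau(C_\tau\cap P)$, a polytope in $[0,\infty)^k$. On $C_\tau$ we have $\hat q(x)=|\Lambda_\tau x|_1$. So $|a|_1\le\rho$ on $Q_\tau$, with equality exactly on $F_\tau$.

**Step 1: Coordinates with zero increment.** Let $Z=\{i_j:\delta_j=0\}$. We claim that
$$q(S_j\cup Z)=q(S_j)\qquad\text{for }0\le j\le k .$$
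Add the elements of $Z\setminus S_j$ in flag order. When $i_l$ is added, the current set is contained in $S_{l-1}$. By (3), the increment is between $0$ and $\delta_l=0$, which proves the claim.

Now group the modes of $V(t)$ by $\tau$ and the integer vector $a=\Lambda_\tau z\in t'Q_\tau$. Within a group, the coordinates of $z$ outside $Z$ are fixed. Take one such $z$, and raise its coordinates in $Z$ to obtain a vector $z'$ with the whole group inside $B(z')$.

Each level set $\{i:z_i>u\}$, for $u\ge0$, is some $S_j$. The corresponding level set of $z'$ lies between $S_j$ and $S_j\cup Z$. By the claim, $\hat q(z')=\hat q(z)=|a|_1$. Theorem 2 now gives
$$|V(t)|\lesssim\sum_\tau\ \sum_{a\in\mathbb Z^k\cap t'Q_\tau}e^{|a|_1}.$$

**Step 2: Upper bound.** If $F_\tau$ is empty, the inner sum is $O(t^ke^{\rho't})$ for some $\rho'<\rho$, which is negligible.

Otherwise, write $a\in Q_\tau$ as a convex combination of vertices, with total weight $\theta$ on vertices outside $F_\tau$. Then $\rho-|a|_1\gtrsim\theta\gtrsim\operatorname{dist}(a,F_\tau)$. After scaling,
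$$|a|_1\le\rho t'-c\operatorname{dist}(a,t'F_\tau)\qquad\text{on }t'Q_\tau .$$
The set $t'F_\tau$ is covered by $O(t^b)$ unit balls. So $O(t^b(j+1)^k)$ lattice points lie within distance $j+1$ of it. The inner sum is therefore
$$\lesssim t^be^{\rho t}\sum_{j\ge0}(j+1)^ke^{-cj}\lesssim t^be^{\rho t}.$$

**Step 3: Lower bound.** Choose $\tau$ with $\dim F_\tau=b$, and fix a large constant $L$. Pick $J\ge c_Lt^b$ points $a^1,\dots,a^J$ of $tF_\tau$ at mutual $\ell^1$-distance at least $L$. Choose preimages $z^j\in C_\tau\cap tP$. Then $B(z^j)\subseteq V(t)$, and $|B(z^j)|\ge ce^{\rho t}$ by Theorem 2.

Two boxes intersect in the box of their coordinatewise minimum $z^j\wedge z^l$, which also lies in $C_\tau$. Moreover,
$$\hat q(z^j\wedge z^l)=|a^j\wedge a^l|_1=\rho t-\tfrac12|a^j-a^l|_1 .$$
By separation, $\sum_{l\ne j}e^{-|a^j-a^l|_1/2}\lesssim e^{-L/4}$ for every $j$. Bonferroni's inequality and Theorem 2 give
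$$|V(t)|\ge Je^{\rho t}\,(c-Ce^{-L/4}),$$
with $c$ and $C$ independent of $L$. Taking $L$ large finishes the proof. □

## F Upper Bounds

Fix $f\in\mathcal F$, write $V=V(t)$, and let $f_V$ be the $L^2(\mu)$-projection of $f$ onto the span of $V$. By (1), $\|f\|\le R$ and $\|f-f_V\|\le Re^{-t}$.

**Step 1: Stability.** The Gram matrix $\Gamma$ has entries $N^{-1}\sum_j\phi(X_j)\phi'(X_j)$. Its summands have norm at most $\kappa(t)/N$, and $\mathbb E\Gamma\succeq\beta\,\mathrm{Id}$. By (F4), the estimator is set to $0$ with probability at most $|V|e^{-\beta N/(8\kappa(t))}$.

**Step 2: Bias and variance.** Let $\|\cdot\|_N$ be the empirical norm. When $\lambda_{\min}(\Gamma)>\beta/2$, we have $\|\hat f-f_V\|^2\le(2/\beta)\|\hat f-f_V\|_N^2$. At the sample points, $\hat f-f_V$ is an orthogonal projection of rank $|V|$ applied to $f-f_V+\varepsilon$. Its expected squared empirical norm, given the design, is at most $\|f-f_V\|_N^2+\sigma^2|V|/N$. Since $\mathbb E\|f-f_V\|_N^2\le\|f-f_V\|^2/\beta$, we obtain
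$$\mathbb E\|\hat f-f\|^2\lesssim e^{-2t}+\frac{|V|}N+|V|\,e^{-\beta N/(8\kappa(t))}.\tag{6}$$

**Step 3: Choice of cutoff.** If $\rho_*<2+\rho$, choose $t$ by
$$e^{(2+\rho)t}=N/(\log N)^b.\tag{7}$$
By Proposition 8, the first two terms of (6) both have the order stated in Theorem 1(i). Also $\kappa(t)\lesssim N^{1-c}$ for some $c>0$, so the third term is negligible.

If $\rho_*\ge2+\rho$, choose $e^{\rho_*t}=N/(\log N)^{n+2}$. Since $b\le n$, we have $|V|/N\lesssim e^{(\rho-\rho_*)t}\le e^{-2t}$. Also $\kappa(t)\lesssim N/(\log N)^2$, so the third term decays faster than any power of $N$. The risk is $O(e^{-2t})$, which is the upper bound in Theorem 1(ii). □

## G Lower Bounds

**Proposition 9 (Spectral lower bound).** *In all cases, $\mathcal R_N(\mathcal F)\gtrsim((\log N)^b/N)^{2/(2+\rho)}$.*

*Proof.* Take $t$ as in (7) and $V=V(t)$. For $\omega\in\{0,1\}^V$, put
$$f_\omega=\eta\sum_{\phi\in V}\omega_\phi\phi,\qquad \eta^2=\min\Big\{\frac{\sigma^2}N,\ \frac{R^2e^{-2t}}{|A||V|}\Big\}.$$
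By (1), each $f_\omega$ lies in $\mathcal F$. Neighboring laws have divergence at most $N\eta^2/(2\beta\sigma^2)\le1/(2\beta)$.

Round the coefficients of any estimator to $\{0,\eta\}$. Each wrong bit accounts for at least $\eta^2/4$ of its squared error. So (F5) gives $\mathcal R_N\gtrsim\eta^2|V|$, and Proposition 8 gives $\eta^2|V|\asymp e^{-2t}$. □

**Lemma 10 (Concentration near an orbit).** *For all large $t$ there is $f\in\mathcal F$ with $\|f\|\gtrsim e^{-t}$ that vanishes outside a set of measure $O(e^{-\rho_*t})$.*

*Proof.* Choose $p$ and $x^*\in P$ with $\hat q_p(x^*)=\rho_*$, and put $x=tx^*$. The function will depend only on the bodies in $S=\operatorname{supp}x^*\in\mathcal K$. We may therefore replace $M$ by $M_S$, and then every $x_i\to\infty$. For large $t$, the box $E_x(p,\frac12)$ lies in $U_p$ and in a product of normal coordinate balls.

**Step 1: Construction.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac14,\infty)$. Define
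$$\psi(y)=\prod_i\chi\big(e^{2x_i}d_i(y_i,p_i)^2\big),\qquad f_0(y)=\int\psi(gy)\,d\gamma(g).$$
The function $f_0$ is smooth and invariant, and it vanishes outside $\Omega=G\cdot E_x(p,\frac12)$. By (4), $\mu(\Omega)\,v_x(p)\lesssim e^{-\mathbf m\cdot x}$. Lemma 5(i) then gives
$$\mu(\Omega)\lesssim e^{-\hat q_p(x)}=e^{-\rho_*t}.$$
Since $\int f_0\,d\mu=\int\psi\,d\mu\gtrsim e^{-\mathbf m\cdot x}$, the Cauchy–Schwarz inequality gives $\|f_0\|^2\gtrsim e^{-\mathbf m\cdot x-\hat r_p(x)}$.

**Step 2: Derivatives.** By (4), invariance and Lemma 5(ii), $\sup u_{p,1/2}\lesssim e^{-\hat r_p(x)}$. Hence
$$\|u_{p,1/2}\|^2\le\sup u_{p,1/2}\cdot\int u_{p,1/2}\,d\mu\lesssim\|f_0\|^2 .$$
Fix an integer $l$ with $2l\ge h(\mathbf 1)$. Differentiating in normal coordinates shows that $|(1+\Delta_i)^l\psi|\lesssim e^{2lx_i}\mathbf 1_{E_x(p,1/2)}$. Averaging over $G$ commutes with $\Delta_i$, so $|(1+\Delta_i)^lf_0|\lesssim e^{2lx_i}u_{p,1/2}$. Thus
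$$\|(1+\Delta_i)^lf_0\|\lesssim e^{2lx_i}\|f_0\|.\tag{8}$$

**Step 3: Membership.** For any log-frequency $\xi$, we have $h(\xi)\le h(x)+h(\mathbf 1)\max_i(\xi_i-x_i)_+$. As $h(x)\le t$,
$$e^{2h(\xi)}\le e^{2t}\Big(1+\sum_ie^{4l(\xi_i-x_i)}\Big).$$
With (1) and (8), this gives $\|f_0\|_A\lesssim e^t\|f_0\|$. Take $f=Rf_0/\|f_0\|_A$. □

**Completion of the proof of Theorem 1.** Apply Lemma 10 with $e^{\rho_*t}=C'N$. For a large constant $C'$, with probability at least $\frac12$ no design point falls in $\Omega$. On that event the data are the same under $f$ and $-f$. Since
$$\tfrac12\big(\|\hat f-f\|^2+\|\hat f+f\|^2\big)\ge\|f\|^2,$$
we get $\mathcal R_N\ge\frac12\|f\|^2\gtrsim N^{-2/\rho_*}$. Together with Proposition 9 and Appendix F, this proves (i) and (ii).

If $\mathcal F$ is bounded in $L^\infty$, Lemma 10 gives $e^{-2t}\lesssim\|f\|^2\lesssim e^{-\rho_*t}$ for all large $t$. Hence $\rho_*\le2<2+\rho$. If $r_p$ does not depend on $p$, then $\rho_*=\rho$. Case (i) applies in both situations. □

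## H Proofs of the Corollaries

**Proof of Corollary 3.**

**Step 1: The exponent.** Write $q_k=km-r_k$ and $\delta_k=q_k-q_{k-1}$. By (3), $\delta_1\le\dots\le\delta_K$. By symmetry it suffices to consider $x\in P$ supported in $[K]$ with $x_1\ge\dots\ge x_K$. Let $\bar x$ be the mean of these $K$ coordinates. Since $h$ is convex and symmetric, $s_K\bar x\le h(x)\le1$. Also,
$$K\big(\hat q(x)-q_K\bar x\big)=\sum_{i<j\le K}(\delta_i-\delta_j)(x_i-x_j)\le(\delta_1-\delta_K)(x_1-x_K)\le0.\tag{9}$$
Hence $\hat q(x)\le q_K/s_K$, with equality at $x=\mathbf 1_{[K]}/s_K$. Apply this with $G$ and with the trivial group, at orders $K$ and $n$, to obtain (2).

**Step 2: If $r_1>0$, then $r_2<2r_1$.** Submodularity gives $r_2\le2r_1$. Suppose equality holds, and let $G^0$ be the identity component of $G$. For almost every pair $(y,y')$ of one-body states, the orbit $G^0(y,y')$ is a closed submanifold of full dimension in the connected manifold $G^0y\times G^0y'$. The two therefore coincide. The diagonal action preserves distance, so $d_1(gy,y')=d_1(y,y')$ for all $g\in G^0$.

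By continuity this holds for all pairs. Taking $y'=y$ shows that $G^0$ acts trivially, so $r_1=0$.

**Step 3: Consequences.** If $r_1>0$, Step 2 gives $\delta_1<\delta_2\le\delta_K$. Equality in (9) then forces $x_1=x_K$. So $\hat q$ has finitely many maximizers on $P$, and $b=0$.

The increments of $r_k$ are nonincreasing, and the second is strictly smaller than the first. Their running mean $r_k/k$ is thus strictly decreasing, which proves (a). Part (b) is (2) with $s_k=s$.

On $\mathrm{SO}(3)^n$ we have $r_k=3$ for all $k\ge1$, so $I=3s(1/s_K-1/s_n)\ge0$. Here $s_n$ is the largest total order in $A$. By symmetry of $A$, we have $s_K=s_n$ exactly when some element of that order has at most $K$ nonzero entries. This proves (c). □

**Proof of Corollary 4.** Write $\alpha(S)=\sum_{i\in S}\alpha_i$. For a flag $\tau$, the set $C_\tau\cap P$ is the simplex with vertices $0$ and $\mathbf 1_{S_j}/\alpha(S_j)$. The function $\hat q$ is linear on it, with value $q(S_j)/\alpha(S_j)$ at the $j$-th vertex. This gives the formula for $\rho$.

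The polytope $F_\tau$ is the convex hull of the vectors
$$(\delta_1,\dots,\delta_j,0,\dots,0)/\alpha(S_j)$$
for which $S_j$ is a maximizer. Along these sets, $q(S_j)=\rho\,\alpha(S_j)$ is positive and strictly increasing. Each vector therefore has a nonzero entry at which all the earlier ones vanish, so the vectors are linearly independent. Thus $\dim F_\tau+1$ is the number of maximizers among $S_1,\dots,S_k$. Every chain of nonempty sets in $\mathcal K$ refines to a flag, which gives the formula for $b$. □
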